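# The sharp regularization exponent for convergence of bounded iterates of the Wang–Huang Newton method on $C^\infty$ convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Huang introduced a Newton method for convex problems with singular Hessian matrices, with regularized parameter $\sigma_k\|\nabla f(x_k)\|^\delta$, $0<\delta\le1$. They showed that $\liminf\|\nabla f(x_k)\|=0$ along bounded iterates. We determine the exponents for which the iterates themselves must converge on $C^\infty$ convex functions. If $\delta<1$, bounded iterates converge to a minimizer and the objective error is $o(1/k)$. If $\delta=1$, both conclusions can fail in the plane. No error bound or Kurdyka–Łojasiewicz inequality is used. Boundedness need not be assumed if a minimizer exists, the derivatives of orders $2,\dots,p$ are bounded for some $p\ge3$, and $\delta<1-1/p$. For planar functions with a minimizer and with Lipschitz gradient and Hessian, the iterates converge for $\delta<3/4$ and can fail to converge for $\delta>3/4$. For bounded iterates we also find the exact worst-case exponent of the objective error for $C^2$ functions, and of the gradient norm for functions with a locally Lipschitz Hessian.

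**Keywords:** convex optimization; regularized Newton method; singular Hessian matrices; convergence of iterates; convergence rate

**Mathematics Subject Classification:** 49M15, 90C25

## 1. Introduction

This paper concerns the problem

$$\min_{x\in R^n}f(x),\tag{1.1}$$

with $f$ convex and of class $C^2$. Write $g=\nabla f$, $G=\nabla^2f$ and $f^*=\inf f$, and let $f_k,g_k,G_k$ be the values of $f,g,G$ at an iterate $x_k$. Vectors carry the Euclidean norm and matrices the operator norm.

When $G_k$ may be singular, the Newton direction is commonly replaced by

$$d_k=-(G_k+\mu_kI)^{-1}g_k,\qquad\mu_k>0.\tag{1.2}$$

Li et al. [1] and Polyak [2] took $\mu_k$ proportional to $\|g_k\|$, and Fan and Yuan [3] added a correction obtained from a second solve with the same matrix. With $\mu_k$ proportional to $\|g_k\|^{1/2}$, Mishchenko [4] and Doikov and Nesterov [5] proved $f_k-f^*=O(k^{-2})$ for Lipschitz Hessians and bounded level sets. Wu et al. [6] refined this to $o(k^{-2})$, and Doikov [7] reached $O(k^{-3})$ by acceleration.

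Wang and Huang [8] use the direction

$$\bar d_k=-\nu P_kg_k,\qquad P_k=\mu_k^2(G_k+\mu_kI)^{-2},\qquad\mu_k=\sigma_k\|g_k\|^\delta,\tag{1.3}$$

with an adaptive $\sigma_k$ and an averaged nonmonotone line search in the spirit of [9]. Their main result [8, Theorem 3.1] is

$$\liminf_{k\to\infty}\|g_k\|=0.\tag{1.4}$$

It assumes bounded iterates, bounded Hessians, objective values bounded below, and a step size estimate that follows from a Lipschitz gradient. We know of no stronger result for this method. Statement (1.4) gives no rate, and it does not say whether $\{x_k\}$ has a limit.

Convergence of the iterates is a separate question from convergence of the values. For steepest descent it follows from quasi-Fejér monotonicity [10]. Combettes and Vũ [11] and Salzo [12] extended that argument to variable metrics which are uniformly positive definite and vary in a summable way. For regularized Newton methods, convergence is usually derived from an error bound or a Kurdyka–Łojasiewicz inequality [1,13], or enforced by a projection step [14]. Attouch and Svaiter [15] proved it for a regularized Newton flow in continuous time. On the negative side, Bolte and Pauwels [16] constructed, for each finite $p\ge2$, a $C^p$ convex function with a bounded Newton flow that does not converge.

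These results do not cover (1.3). The matrix $P_k$ equals the identity on the kernel of $G_k$, and has eigenvalues of order $\mu_k^2$ in directions of positive curvature. Its condition number can therefore tend to infinity.

We analyze the method of [8] without modifying it. All parameters other than $\delta$ are arbitrary within their admissible ranges. The results are as follows.

1. If $f\in C^\infty$, $\delta<1$ and the iterates are bounded, then they converge to a minimizer and $f_k-f^*=o(1/k)$. For $\delta=1$ both assertions can fail (Corollary 3.1 and Theorem 4.1).
2. Suppose that $\nabla f$, $\nabla^2f$ and $\nabla^{p-1}f$ are Lipschitz near the initial level set, with $p\ge3$ and $\delta<1-1/p$. Then $f_k\to f^*$, and the two assertions above hold whenever a minimizer exists (Theorem 3.2). The case $p=3$ covers the values $\delta=1/4$ and $\delta=1/2$ used in [8].
3. For $p=3$ in the plane, the iterates converge when a minimizer exists and $\delta<3/4$. The constant $3/4$ cannot be increased (Theorems 3.3 and 4.1).
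4. Bounded iterates always satisfy $g_k\to0$ and $f_k-f^*=O(k^{-1/(1+2\delta)})$. If the Hessian is locally Lipschitz, they satisfy $\|g_k\|=O(k^{-1/\max\{1,2\delta\}})$. Neither exponent can be improved (Theorems 3.1 and 3.4 and Section 4).

These rates are slower than those of [4–7], and our lower bounds show that this is a property of the method. The main contribution is convergence of the iterates under a degenerating metric, with no growth condition on $f$.

The proof writes $P_kg_k=g_k-G_kh_k$. An interpolation inequality of Landau–Kolmogorov type bounds the movement away from a minimizer by a power of $h_k^{\mathrm T}G_kh_k$. This quantity is controlled by the decrease of $\|g_k\|+Af_k$ for a suitable constant $A$. The argument ends with the classical quasi-Fejér reasoning of [10–12].

Section 2 recalls the algorithm. Section 3 contains the convergence analysis, Section 4 the counterexamples and lower bounds, and Section 5 the remaining open cases.

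## 2. The algorithm

The following method is Algorithm 2.1 of [8].

**Algorithm 2.1**

**step 0:** Choose $x_0\in R^n$, $\sigma_0\ge\sigma_{\min}>0$, $\nu>0$, $\delta,\tau\in(0,1]$, $\beta,\eta\in(0,1)$, $0<\gamma_1<1<\gamma_2$ and $0<\eta_1<\eta_2\le1$. Put $q_0=f(x_0)$ and $k=0$.

**step 1:** Stop if $g_k=0$. Otherwise form $\mu_k$ and $\bar d_k$ by (1.3).

**step 2:** Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with

$$f(x_k+\alpha\bar d_k)\le q_k+\eta\alpha g_k^{\mathrm T}\bar d_k.\tag{2.1}$$

Put $x_{k+1}=x_k+\alpha_k\bar d_k$ and $q_{k+1}=\tau f_{k+1}+(1-\tau)q_k$.

**step 3:** Put

$$\sigma_{k+1}=\begin{cases}\max\{\sigma_{\min},\gamma_1\sigma_k\},&\alpha_k\ge\eta_2,\\ \sigma_k,&\eta_1\le\alpha_k<\eta_2,\\ \gamma_2\sigma_k,&\alpha_k<\eta_1.\end{cases}$$

Increase $k$ by one and return to step 1.

If the algorithm stops, it has found a minimizer. We therefore assume $g_k\ne0$ for all $k$.

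For fixed $k$, let $\lambda_i\ge0$ be the eigenvalues of $G_k$, and let $\xi_i$ be the coordinates of $g_k$ in a corresponding orthonormal eigenbasis. The eigenvalues of $P_k$ are $\pi_i=\mu_k^2/(\lambda_i+\mu_k)^2$. With $w_k=g_k^{\mathrm T}P_kg_k>0$, we obtain

$$0\prec P_k\preceq I,\quad 0\preceq G_kP_k\preceq\frac{\mu_k}4I,\quad g_k^{\mathrm T}\bar d_k=-\nu w_k,\quad\|\bar d_k\|^2\le\nu^2w_k\le\nu^2\|g_k\|^2.\tag{2.2}$$

Define

$$h_k=(G_k+2\mu_kI)(G_k+\mu_kI)^{-2}g_k,\qquad E_k=h_k^{\mathrm T}G_kh_k.$$

Since $1-\pi_i=\lambda_i(\lambda_i+2\mu_k)/(\lambda_i+\mu_k)^2$ and $\lambda_i+2\mu_k\le2(\lambda_i+\mu_k)$, we have

$$P_kg_k=g_k-G_kh_k,\qquad\|h_k\|\le\frac{2\|g_k\|}{\mu_k},\qquad E_k\le\frac4{\mu_k^2}\,g_k^{\mathrm T}G_kP_kg_k.\tag{2.3}$$

## 3. Convergence analysis

We use two assumptions. Each statement specifies which of them it needs.

**Assumption 3.1.** The sequence $\{x_k\}$ is bounded.

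Let $\Omega$ be the level set $\{x:f(x)\le f(x_0)\}$. When Assumption 3.1 holds, $\Omega$ may instead be any closed ball containing all the iterates. In either case put $\Omega_1=\{x:\operatorname{dist}(x,\Omega)\le1\}$. Both sets are closed and convex.

**Assumption 3.2.** For an integer $p\ge3$, the function $f$ is of class $C^{p-1}$, and $\nabla f$, $\nabla^2f$, $\nabla^{p-1}f$ are Lipschitz on $\Omega_1$ with constants $L,H,M>0$.

Assumption 3.2 holds if $f\in C^p$ has bounded derivatives of orders $2,\dots,p$. Under Assumption 3.1 it holds for every $f\in C^p$, and it holds with $p=3$ whenever $G$ is locally Lipschitz.

In this section $c$ and $C$ denote positive constants independent of $k$, which may change from line to line. The first lemma is essentially [8, Lemma 3.1].

**Lemma 3.1.** *The line search is well defined, and*

$$q_k-q_{k+1}\ge\tau\eta\nu\alpha_kw_k,\qquad q_{k+1}-f_{k+1}=\frac{1-\tau}\tau(q_k-q_{k+1}).\tag{3.1}$$

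*In particular, $f_k\le q_k\le f(x_0)$, $x_k\in\Omega$, and $\lim f_k=\lim q_k\in[-\infty,\infty)$.*

*Proof.* Suppose $q_k\ge f_k$, as is true for $k=0$. Since $\bar d_k$ is a descent direction, (2.1) holds for small $\alpha$, and $q_k-f_{k+1}\ge\eta\nu\alpha_kw_k$. The identities

$$q_k-q_{k+1}=\tau(q_k-f_{k+1}),\qquad q_{k+1}-f_{k+1}=(1-\tau)(q_k-f_{k+1})$$

give (3.1) and $q_{k+1}\ge f_{k+1}$. Induction and the monotonicity of $\{q_k\}$ finish the proof. □

**Lemma 3.2.** *Suppose that $g$ is $L$-Lipschitz on $\Omega_1$ and $\{f_k\}$ is bounded below. Then $g_k\to0$, $\inf\alpha_k>0$, $\sum w_k<\infty$, and*

$$q_k-q_{k+1}\ge cw_k,\qquad w_k\ge\Big(\frac{\mu_k}{L+\mu_k}\Big)^2\|g_k\|^2\ge c\|g_k\|^{2+2\delta}.\tag{3.2}$$

*Proof.* If $\alpha\nu\|g_k\|\le1$, the trial point lies in $\Omega_1$, and (2.2) gives

$$f(x_k+\alpha\bar d_k)\le f_k-\alpha\nu w_k\big(1-\tfrac12L\nu\alpha\big).\tag{3.3}$$

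Consequently

$$\alpha_k\ge\min\Big\{1,\frac{2\beta(1-\eta)}{\nu L},\frac\beta{\nu\|g_k\|}\Big\}.$$

The first lower bound on $w_k$ follows from $\|G_k\|\le L$. As $\mu_k\ge\sigma_{\min}\|g_k\|^\delta$, the product $\alpha_kw_k$ is bounded below by a positive increasing function of $\|g_k\|$. It is summable by (3.1), so $g_k\to0$. Thus $\{g_k\}$ is bounded, and the other assertions follow. □

**Lemma 3.3.** *Suppose that Assumption 3.1 holds, $f$ has a minimizer, and $q_k-q_{k+1}\ge c\|g_k\|^{1+b}$ for some $b\ge1$. Then $Q_k:=q_k-f^*=O(k^{-1/b})$.*

*Proof.* Convexity and boundedness give $f_k-f^*\le C\|g_k\|$. By (3.1) and the boundedness of $\{Q_k\}$,

$$Q_{k+1}\le Q_k\le C\|g_k\|+C(Q_{k-1}-Q_k)\le C(Q_{k-1}-Q_{k+1})^{1/(1+b)}.$$

If $Q_{k+1}\ge Q_{k-1}/2$, this implies

$$Q_{k+1}^{-b}-Q_{k-1}^{-b}\ge b(Q_{k-1}-Q_{k+1})Q_{k-1}^{-1-b}\ge c.$$

Otherwise the same difference is at least $(2^b-1)Q_0^{-b}$. Summation proves the claim. □

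The parameter $\sigma_k$ need not stay bounded. The next lemma shows that only two behaviors are possible.

**Lemma 3.4.** *Suppose that Assumption 3.2 holds and $\{f_k\}$ is bounded below. Then one of the following cases occurs.*

**Case (i)** *$\inf_k\mu_k>0$, and hence $w_k\ge c\|g_k\|^2$.*

**Case (ii)** *For all large $k$, $\alpha_k=1$, $\sigma_k=\sigma_{\min}$, $\nu G_kP_k\preceq I$ and $f_k-f_{k+1}\ge\eta\nu w_k$.*

*Proof.* By Lemma 3.2, $g_k\to0$. For large $k$, Taylor's formula and (2.2) yield

$$f(x_k+\bar d_k)\le f_k-\nu w_k\Big(1-\frac{\nu\mu_k}8-\frac{H\nu^2\|g_k\|}6\Big).$$

Put $\bar\mu=4(1-\eta)/\nu$. If $k$ is large and $\mu_k\le\bar\mu$, the bracket is at least $\eta$. Then $\alpha_k=1$, $f_k-f_{k+1}\ge\eta\nu w_k$ and $\nu G_kP_k\preceq I$. Moreover,

$$\|g_{k+1}\|\le\|(I-\nu G_kP_k)g_k\|+\tfrac12H\nu^2w_k\le\|g_k\|\big(1+\tfrac12H\nu^2\|g_k\|\big).\tag{3.4}$$

Step 3 now gives, for $k$ large enough,

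$$\mu_{k+1}\le\max\Big\{\sigma_{\min}\|g_{k+1}\|^\delta,\ \gamma_1\big(1+\tfrac12H\nu^2\|g_k\|\big)^\delta\mu_k\Big\}\le\bar\mu.$$

If $\inf\mu_k=0$, the inequality $\mu_k\le\bar\mu$ holds at arbitrarily large indices, and hence at all large indices. Step 3 then brings $\sigma_k$ to $\sigma_{\min}$ in finitely many iterations, which is Case (ii). If $\inf\mu_k>0$, the bound on $w_k$ follows from (3.2). □

From now on let $\bar\delta=\max\{\delta,1/2\}$. In Case (ii) the metric may degenerate, and we measure progress by the gradient norm and the objective together.

**Lemma 3.5.** *In Case (ii) of Lemma 3.4, put $A=(1+H\nu^2/2)/(\eta\nu)$ and*

$$D_k=\|g_k\|-\|g_{k+1}\|+A(f_k-f_{k+1}).$$

*Then, for all large $k$,*

$$E_k\le C\|g_k\|^{1-2\bar\delta}D_k,\tag{3.5}$$

$$D_k\ge c\min\Big\{\|g_k\|^2,\frac{\|g_k\|^{1+2\bar\delta}}{\|G_k\|}\Big\}\ge c\|g_k\|^{1+2\bar\delta}.\tag{3.6}$$

*The fraction is read as $+\infty$ if $G_k=0$.*

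*Proof.* Since $(1-a)^2\le1-a$ for $a\in[0,1]$,

$$\|(I-\nu G_kP_k)g_k\|\le\big(\|g_k\|^2-\nu g_k^{\mathrm T}G_kP_kg_k\big)^{1/2}\le\|g_k\|-\frac{\nu g_k^{\mathrm T}G_kP_kg_k}{2\|g_k\|}.$$

The first inequality in (3.4) and the choice of $A$ give

$$D_k\ge w_k+\frac{\nu g_k^{\mathrm T}G_kP_kg_k}{2\|g_k\|}=\sum_i\pi_i\Big(1+\frac{\nu\lambda_i}{2\|g_k\|}\Big)\xi_i^2.\tag{3.7}$$

For large $k$ we have $\|g_k\|\le1$, so $\mu_k\ge\sigma_{\min}\|g_k\|^{\bar\delta}$. Thus (3.5) follows from (2.3).

If $\lambda_i\le\mu_k$, the coefficient of $\xi_i^2$ in (3.7) is at least $1/4$. If $\lambda_i>\mu_k$, it is at least $\nu\mu_k^2/(8\lambda_i\|g_k\|)$. Since $\lambda_i\le\|G_k\|\le L$, we obtain (3.6). □

We next estimate how far a vector $g-Gh$ is from satisfying the gradient inequality of a convex function. The proof of part (b) includes the classical Landau–Kolmogorov argument.

**Lemma 3.6.** *Suppose that Assumption 3.2 holds. Let $x,z\in\Omega$ satisfy $\Delta:=f(x)-f(z)\ge0$, and let $h\in R^n$. Write $g=g(x)$, $G=G(x)$, $R=\|x-z\|$ and $E=h^{\mathrm T}Gh$. There is a constant $C$, depending only on $L,H,M,p$, such that:*

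*(a) if $\|h\|\le1$, then $(g-Gh)^{\mathrm T}(x-z)\ge\Delta-C(1+R)\|h\|^2$;*

*(b) for every $h$, $(g-Gh)^{\mathrm T}(x-z)\ge\frac12\Delta-C\big(E+RE^{1-1/p}\big)$.*

*Proof.* (a) The point $y=x-h$ lies in $\Omega_1$, and $\|g(y)-(g-Gh)\|\le H\|h\|^2/2$. By convexity,

$$g(y)^{\mathrm T}(y-z)\ge f(y)-f(z)\ge\Delta-g^{\mathrm T}h.$$

Therefore

$$(g-Gh)^{\mathrm T}(x-z)=(g-Gh)^{\mathrm T}(y-z)+g^{\mathrm T}h-E\ge\Delta-E-\tfrac12H(R+1)\|h\|^2.$$

It remains to use $E\le L\|h\|^2$.

(b) The claim is immediate if $R=0$. It is also immediate if $E=0$, since then $Gh=0$. Otherwise put $u=(x-z)/R$ and $s=g^{\mathrm T}u\ge\Delta/R$. Convexity gives

$$-st\le f(x-tu)-f(x)\le0,\qquad0\le t\le R.$$

Let $T$ be the Taylor polynomial of degree $p-1$ of the middle expression at $t=0$. For $0<\ell\le R$ we have $|T(\ell t)|\le s\ell+M\ell^p$ on $0\le t\le1$. The coefficient of $t^2$ in $T(\ell t)$ is $\ell^2u^{\mathrm T}Gu/2$. All norms on the polynomials of degree at most $p-1$ are equivalent, so

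$$\ell\,u^{\mathrm T}Gu\le C_p(s+M\ell^{p-1}).$$

Because $G\succeq0$, it follows that

$$h^{\mathrm T}Gu\le\frac\ell{2C_p}u^{\mathrm T}Gu+\frac{C_p}{2\ell}E\le\frac s2+\frac M2\ell^{p-1}+\frac{C_pE}{2\ell}.$$

Choose $\ell=\min\{R,E^{1/p}\}$. Then $R\ell^{p-1}\le RE^{1-1/p}$ and $RE/\ell\le E+RE^{1-1/p}$. Since $(g-Gh)^{\mathrm T}(x-z)=R(s-h^{\mathrm T}Gu)$ and $Rs\ge\Delta$, the claim follows. □

The next lemma is the central step. It does not assume bounded iterates.

**Lemma 3.7.** *Suppose that Assumption 3.2 holds, and let $z\in\Omega$ satisfy $f(z)\le f_k$ for all large $k$.*

*(a) If $\delta<1-1/p$, then $\|x_k-z\|$ has a finite limit and $\sum_k(f_k-f(z))$ converges.*

*(b) If $n=2$, $p=3$ and $\delta<3/4$, then $\|x_k-z\|$ has a finite limit.*

*Proof.* The sequence $\{f_k\}$ is bounded below, so Lemmas 3.2 and 3.4 apply. We consider only large $k$, so that $\|g_k\|\le1$ and $\Delta_k:=f_k-f(z)\ge0$. Put $R_k=\|x_k-z\|$, and let $\kappa=1/2$ in (a) and $\kappa=0$ in (b). We shall find a summable sequence $\epsilon_k\ge0$ with

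$$(P_kg_k)^{\mathrm T}(x_k-z)\ge\kappa\Delta_k-\epsilon_k(1+R_k^2).\tag{3.8}$$

This suffices. Indeed, expanding $\|x_k-z-\alpha_k\nu P_kg_k\|^2$ and using (2.2), we get

$$1+R_{k+1}^2+2\nu\kappa\alpha_k\Delta_k\le(1+2\nu\epsilon_k+\nu^2w_k)(1+R_k^2).$$

As $\sum(\epsilon_k+w_k)<\infty$, the sequence $\{R_k\}$ is bounded. The increments of $R_k^2$ are then bounded above by a summable sequence, so $R_k$ converges. Summing the inequality and using $\inf\alpha_k>0$ gives $\sum\kappa\Delta_k<\infty$.

**Case (i).** By (2.3), $\|h_k\|^2\le C\|g_k\|^2\le Cw_k$, which tends to zero. Lemma 3.6(a) gives (3.8) with $\epsilon_k=Cw_k$.

**Case (ii).** We first show that, for some $\theta\in(0,1)$,

$$(P_kg_k)^{\mathrm T}(x_k-z)\ge\kappa\Delta_k-C(1+R_k)D_k\|g_k\|^{-\theta}.\tag{3.9}$$

For (a), take $\theta=2\bar\delta-1+2/p$. It lies in $(0,1)$ because $1/2\le\bar\delta<1-1/p$. By (3.5) and (3.6),

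$$E_k^{1-1/p}\le C\big(D_k\|g_k\|^{1-2\bar\delta}\big)^{1-1/p}\big(D_k\|g_k\|^{-1-2\bar\delta}\big)^{1/p}=CD_k\|g_k\|^{-\theta}.$$

By (3.5), $E_k$ obeys the same bound. Lemma 3.6(b) now gives (3.9).

For (b), take $\theta=4\bar\delta/3<1$, and note that $\theta\ge2\bar\delta-1/2$. Order the eigenvalues so that $\lambda_1\ge\lambda_2$.

If $\lambda_1<\|g_k\|^{1/2}$, the first inequality in (3.6) gives $D_k\ge c\|g_k\|^2$. Hence

$$E_k^{2/3}\le C\big(D_k\|g_k\|^{1-2\bar\delta}\big)^{2/3}\big(D_k\|g_k\|^{-2}\big)^{1/3}=CD_k\|g_k\|^{-\theta},$$

and (3.9) follows as before.

If $\lambda_1\ge\|g_k\|^{1/2}$, let $e_1$ be the first vector of the eigenbasis and put $h=(1-\pi_1/\pi_2)\lambda_1^{-1}\xi_1e_1$. Then $P_kg_k=\pi_2(g_k-G_kh)$ and $\|h\|\le1$. Since $0\le1-\pi_1/\pi_2\le1-\pi_1$, we have

$$\lambda_1\|h\|^2\le(1-\pi_1)^2\xi_1^2/\lambda_1\le E_k.$$

Thus $\|h\|^2\le CD_k\|g_k\|^{1/2-2\bar\delta}\le CD_k\|g_k\|^{-\theta}$. Lemma 3.6(a) and $0<\pi_2\le1$ give (3.9).

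To pass from (3.9) to (3.8), put $V_k=\|g_k\|+A\Delta_k>0$. Then $V_k-V_{k+1}=D_k>0$, and convexity gives $V_k\le(1+AR_k)\|g_k\|$. Therefore

$$(1+R_k)D_k\|g_k\|^{-\theta}\le C(1+R_k^2)\frac{V_k-V_{k+1}}{V_k^\theta}.$$

The last fraction is at most $\int_{V_{k+1}}^{V_k}v^{-\theta}\,dv$, which is summable because $\theta<1$. This proves (3.8). □

We now state the theorems. The first already strengthens (1.4) with no additional smoothness.

**Theorem 3.1.** *Let $0<\delta\le1$.*

*(a) If $g$ is Lipschitz on $\Omega_1$ and $\{f_k\}$ is bounded below, then $g_k\to0$.*

*(b) Under Assumption 3.1 alone, $g_k\to0$, every cluster point of $\{x_k\}$ is a minimizer, and*

$$f_k-f^*=O\big(k^{-1/(1+2\delta)}\big).$$

*Proof.* Part (a) is contained in Lemma 3.2. For (b), take $\Omega$ to be a ball. The hypotheses of (a) hold by compactness. Every cluster point is therefore stationary, and hence a minimizer. Now apply Lemma 3.3 with $b=1+2\delta$, using (3.2). □

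**Theorem 3.2.** *Suppose that Assumption 3.2 holds and $\delta<1-1/p$. Then $f_k\to f^*$. If $f$ has a minimizer, then $\{x_k\}$ converges to a minimizer, and*

$$\sum_{k=0}^\infty(f_k-f^*)<\infty,\qquad f_k-f^*=o(1/k).\tag{3.10}$$

*If $f$ has no minimizer, then $\|x_k\|\to\infty$.*

*Proof.* If $\Omega$ is a ball containing the iterates, Theorem 3.1(b) shows that $f_k\to f^*$ and that $\Omega$ contains a minimizer. Let $\Omega$ be the level set, and suppose $\lim f_k>f^*$. Choose $z$ with $f(z)<\lim f_k$. Then $z\in\Omega$, and Lemma 3.7(a) gives $f_k\to f(z)$, a contradiction. Thus $f_k\to f^*$ in both cases. Every cluster point is then a minimizer, which proves the last assertion.

If minimizers exist, one of them lies in $\Omega$. Lemma 3.7(a) shows that $\{x_k\}$ is bounded and that the series in (3.10) converges. Let $x^*\in\Omega$ be a cluster point. By the same lemma $\|x_k-x^*\|$ has a limit, and this limit must be zero.

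Finally, $Q_k=q_k-f^*$ satisfies $Q_k=\tau(f_k-f^*)+(1-\tau)Q_{k-1}$, so $\sum Q_k<\infty$. Since $Q_k$ is decreasing, $kQ_k\to0$. As $f_k-f^*\le Q_k$, (3.10) follows. □

**Corollary 3.1.** *Suppose that $f\in C^\infty$, $\delta<1$ and Assumption 3.1 holds. Then $\{x_k\}$ converges to a minimizer and (3.10) holds.*

*Proof.* Choose $p\ge3$ with $\delta<1-1/p$, take $\Omega$ to be a ball, and apply Theorem 3.2. □

**Theorem 3.3.** *Suppose that $n=2$, Assumption 3.2 holds with $p=3$, $f$ has a minimizer, and $\delta<3/4$. Then $\{x_k\}$ converges to a minimizer.*

*Proof.* As above, $\Omega$ contains a minimizer, so $\{x_k\}$ is bounded by Lemma 3.7(b). A cluster point $x^*\in\Omega$ is a minimizer by Theorem 3.1(b). Lemma 3.7(b) with $z=x^*$ gives $x_k\to x^*$. □

The last theorem bounds the gradient at every iterate, for all admissible $\delta$.

**Theorem 3.4.** *Suppose that Assumption 3.1 holds, $G$ is locally Lipschitz, and $0<\delta\le1$. Then*

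$$\|g_k\|=O\big(k^{-1/\max\{1,2\delta\}}\big).$$

*Proof.* Take $\Omega$ to be a ball and apply Lemma 3.4 with $p=3$. A minimizer exists by Theorem 3.1(b).

**Case (i).** Here $q_k-q_{k+1}\ge c\|g_k\|^2$, so Lemma 3.3 gives

$$\sum_{j\ge k}\|g_j\|^2\le CQ_k=O(1/k).\tag{3.11}$$

Put $s_k=x_{k+1}-x_k$ and $\hat g_k=g_k+G_ks_k$. In the eigenbasis of $G_k$, the coordinates of $s_k$ are $u_i=-\alpha_k\nu\pi_i\xi_i$, and those of $\hat g_k$ are $\hat\xi_i=\xi_i+\lambda_iu_i$. We have

$$\|g_{k+1}-\hat g_k\|\le C\|g_k\|^2,\qquad\|g_{k+1}\|+\|\hat g_k\|+\|G_{k+1}-G_k\|\le C\|g_k\|.$$

Consider the bounded Lipschitz functions

$$\phi_1(\lambda)=\max\{0,1-\nu\lambda/2\},\qquad\phi_2(\lambda)=1/\max\{\lambda,1/\nu\}\qquad(\lambda\ge0).$$

A Lipschitz function $\phi$ of symmetric matrices is Lipschitz in the Frobenius norm. Indeed, $v^{\mathrm T}(\phi(X)-\phi(Y))v'=(\phi(\lambda)-\phi(\lambda'))v^{\mathrm T}v'$ for eigenpairs $(\lambda,v)$ of $X$ and $(\lambda',v')$ of $Y$. Hence $\|\phi_m(G_{k+1})-\phi_m(G_k)\|\le C\|g_k\|$ for $m=1,2$.

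Let $\rho_k=\|\phi_1(G_k)g_k\|$. Since $|\hat\xi_i|\le|\xi_i|$ whenever $\lambda_i\le2/\nu$, we get $\rho_{k+1}\le\rho_k+C\|g_k\|^2$. By (3.11), some $j\in[k/2,k]$ has $\rho_j\le\|g_j\|\le C/k$. Summing from that index and using (3.11) again gives $\rho_k=O(1/k)$.

Next let $W_k=\frac12g_k^{\mathrm T}\phi_2(G_k)g_k$, so that $c\|g_k\|^2\le W_k\le C\|g_k\|^2$. Then

$$W_{k+1}-W_k=\tfrac12\sum_i\phi_2(\lambda_i)(\hat\xi_i^2-\xi_i^2)+O(\|g_k\|^3),$$

$$f_{k+1}-f_k=\sum_i\big(\xi_iu_i+\tfrac12\lambda_iu_i^2\big)+O(\|g_k\|^3).$$

The terms with $\lambda_i\ge1/\nu$ coincide in the two expressions. The others are $O(\xi_i^2)$ and have $\phi_1(\lambda_i)\ge1/2$, so they total $O(\rho_k^2)$. Thus $U_k=W_k+q_k-f_k$ satisfies, for large $k$,

$$U_{k+1}-U_k\le-(q_k-q_{k+1})+C\rho_k^2+C\|g_k\|^3\le-\tfrac12(q_k-q_{k+1})+Ck^{-2}.$$

By (3.1) and $\|g_{k+1}\|\le C\|g_k\|$, we also have $U_{k+1}\le C(q_k-q_{k+1})$. Hence $(1+c)U_{k+1}\le U_k+Ck^{-2}$, which gives $U_k=O(k^{-2})$. As $U_k\ge W_k$, we conclude that $\|g_k\|=O(1/k)$.

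**Case (ii).** The sequence $V_k=\|g_k\|+A(f_k-f^*)$ satisfies $\|g_k\|\le V_k\le C\|g_k\|$. By (3.6), $V_k-V_{k+1}\ge cV_k^{1+2\bar\delta}$ for large $k$. Therefore $V_{k+1}^{-2\bar\delta}-V_k^{-2\bar\delta}\ge c$, and $V_k=O(k^{-1/(2\bar\delta)})$. □

## 4. Counterexamples and lower bounds

We now show that the restrictions in Section 3 reflect the actual behavior of the algorithm. As in [16], the counterexamples are planar. The construction is different: $f$ is affine between thin strips of alternating tilt. Inside a strip, $P_k$ suppresses motion across the strip but not along it, so the iterates slide a prescribed distance before they leave.

**Theorem 4.1.** *Fix any admissible parameters of Algorithm 2.1. In each case below there are a coercive convex function $f:R^2\to R$ with $\min f=0$ and a point $x_0$ such that $\{x_k\}$ is bounded, every $G_k$ is singular, and both $(1,0)$ and $(-1,0)$ are cluster points.*

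*(a) If $\delta=1$, one can take $f\in C^\infty$, with each derivative of order at least two bounded, and $\limsup kf_k=\infty$.*

*(b) If $p\ge3$ and $\delta>1-\frac1{2p-2}$, one can take $f\in C^p$, with bounded derivatives of orders $2,\dots,p$, and $\limsup kf_k=\infty$.*

*(c) For every $\delta\in(0,1]$, one can take $f\in C^2$, with bounded Hessian, and $\limsup k^bf_k=\infty$ for all $b>1/(1+2\delta)$.*

*Proof.* Let $J$ be a sufficiently large integer. Constants, including those implied by $\asymp$, are independent of $j$, $J$ and the profiles defined below.

**Step 1: the form of $f$.** For $j\ge J-1$ put $\varepsilon_j=2^{-j}$, $r_j=1/(4j^2)$ and

$$a_j=(-1)^jj^{-3}\ \text{ in (a) and (b)},\qquad a_j=(-1)^jj^7\varepsilon_j^{2\delta}\ \text{ in (c)}.$$

In all cases $|a_j|$ decreases and $|a_j|\le j^{-3}$. For $x=(t,y)$ define

$$s_j(x)=y+a_jt-1/j,\qquad v_j(x)=t-a_jy,\qquad n_j=\nabla s_j=(a_j,1)^{\mathrm T}.$$

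For $|t|\le3$ we have

$$\frac3{4j^2}\le s_{j+1}(x)-s_j(x)\le\frac2{j^2}.\tag{4.1}$$

A *profile of index $j$* is a $C^\infty$ function $\omega$ supported in $[0,r_j]$, with $0\le\omega\le j^{-2}$ and $\int\omega=\varepsilon_j$. Profiles of a given index form a convex set. Given profiles $\omega_j$, let $\varphi_j$ vanish on $(-\infty,0]$ and satisfy $\varphi_j''=\omega_j$.

Fix a coercive convex $C^\infty$ function $\zeta\ge0$ on $R$ that vanishes on $[-3,3]$ and has compactly supported second derivative. Set

$$f(x)=\sum_{j\ge J}\varphi_j(s_j(x))+\frac{\zeta(t)+\zeta(y)}J.\tag{4.2}$$

Since $0\le\varphi_j'\le\varepsilon_j$ and $0\le\varphi_j''\le j^{-2}$, this is a coercive convex $C^2$ function with $\min f=f(0)=0$ and $\|G\|\le C/J$.

Inequality (3.3) now holds for all $\alpha>0$, with $L=C/J\le2(1-\eta)/\nu$. Whatever the profiles, it follows that $\alpha_k=1$ for all $k$. Also $\sigma_k=\sigma_{\min}$ for $k\ge k_0$, where $k_0$ depends only on $\sigma_0$, $\sigma_{\min}$ and $\gamma_1$.

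**Step 2: one iteration.** Let $Z_j=\{x:|t|\le3,\ s_{j-1}(x)\le0\le s_j(x)\}$. On $Z_j$ we have $0<y<1$, and (4.1) gives $s_i\le0$ for $i<j$ and $s_i>r_i$ for $i>j$. Thus, with $s=s_j(x)$,

$$g=\Big(\varepsilon_j-\int_s^\infty\omega_j\Big)n_j+\sum_{i>j}\varepsilon_in_i,\qquad G=\omega_j(s)n_jn_j^{\mathrm T}\qquad\text{on }Z_j.\tag{4.3}$$

In particular $G$ is singular there.

Define $T_j(x)=x-\nu\mu^2(G+\mu I)^{-2}g$ on the whole plane, using the formulas (4.3) and $\mu=\sigma_{\min}\|g\|^\delta$. This map depends on no profile other than $\omega_j$. At $x_k\in Z_j$ it agrees with the algorithm if $\sigma_k=\sigma_{\min}$ or $\omega_j(s)=0$.

In (4.3), each of $\|g\|$, $n_j^{\mathrm T}g$ and $n_{j-1}^{\mathrm T}g$ lies between $\varepsilon_j/2$ and $3\varepsilon_j$. Since $\nabla v_j\perp n_j$, the map $T_j$ acts in the coordinates $(s_j,v_j)$ by $(s,v)\mapsto(s-F(s),v+\kappa_j)$, where

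$$F(s)=\frac{\nu\,n_j^{\mathrm T}g}{(1+\|n_j\|^2\omega_j(s)/\mu)^2}\asymp\frac{\varepsilon_j}{(1+\varepsilon_j^{-\delta}\omega_j(s))^2},\qquad\kappa_j=\nu\sum_{i>j}\varepsilon_i(a_j-a_i).\tag{4.4}$$

Every term of $\kappa_j$ has the sign $(-1)^j$, and $\frac12\nu\varepsilon_j|a_j|\le|\kappa_j|\le2\nu\varepsilon_j|a_j|$. Note that $\kappa_j$ does not depend on the profiles.

**Step 3: prescribing the crossing time.** Fix $j\ge J$, a number $s^{(0)}\in[3r_j,3j^{-2}]$, and an integer $N$ with $1\le N|\kappa_j|\le3$. We claim that some profile makes the recursion $s^{(i+1)}=s^{(i)}-F(s^{(i)})$ satisfy $s^{(N)}=0$.

The value $s^{(N)}$ varies continuously along a segment of profiles. It is therefore enough to find one profile with $s^{(N)}<0$ and one with $s^{(N)}>0$. Write $\varepsilon=\varepsilon_j$ and $r=r_j$. Fix a $C^\infty$ function $\chi$ supported in $[0,1]$, positive on $(0,1)$, with integral one.

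For the first profile take $\omega(s)=\varepsilon r^{-1}\chi(s/r)$. By (4.4) and $\delta\le1$, we have $F\ge c\varepsilon j^{-4}$. Since $N\ge cj^3/\varepsilon$, the total decrease is at least $c/j>s^{(0)}$. Hence $s^{(N)}<0$.

For the second profile in cases (a) and (b), take

$$\omega(s)=\varepsilon\rho^{-1}\chi(s/\rho),\qquad\rho=\rho_j=\varepsilon^{2-2\delta}j^{-4}\le r.$$

Here $\delta>3/4$, so $\varepsilon/\rho=\varepsilon^{2\delta-1}j^4$ is exponentially small. Thus $\omega$ is a profile, and every step is shorter than $\rho/4$. The recursion cannot pass below $\rho/2$ without first visiting $[\rho/2,3\rho/4]$. On $[\rho/4,3\rho/4]$,

$$F\le C\varepsilon^{2\delta-1}\rho^2=C\rho\varepsilon j^{-4}.$$

Since $N\le Cj^3/\varepsilon$, any $N$ such steps cover at most $C\rho/j<\rho/4$. Hence $s^{(N)}>0$.

In case (c) we build the second profile while running the recursion. Formula (4.4) remains valid for $0\le\omega\le j^{-2}$ with $\int\omega\le\varepsilon$. It gives $F\ge c\varepsilon^{1+2\delta}$, and $F(s)$ depends only on the restriction of $\omega$ to $[s,\infty)$. Choose $\ell>0$ smaller than half this lower bound, than $r/8$, and than $\varepsilon/(2N)$.

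Begin with $\omega=0$. For $i=0,\dots,N-1$, if $s^{(i)}<7r/8$, add a nonnegative smooth bump supported within distance $\ell$ of $s^{(i)}$, with maximum $j^{-2}$ at $s^{(i)}$. Then compute $s^{(i+1)}$. The bumps are disjoint, do not affect earlier steps, and have total integral less than $\varepsilon$.

The first point below $7r/8$ exceeds $3r/4$. From that point on, each step is at most $C\varepsilon^{1+2\delta}j^4$. Since $N\le C\varepsilon^{-1-2\delta}j^{-7}$, these steps total at most $Cj^{-3}<r/8$. All the points therefore exceed $5r/8$, and all the bumps lie in $(r/2,r)$. Finally, add a multiple of $\chi(2s/r)$ to bring the integral up to $\varepsilon$. This changes none of the $N$ steps, and it gives a profile with $s^{(N)}>0$. The claim is proved.

**Step 4: the trajectory.** Let $x_0=z_{J-1}$ be the point with $s_{J-1}=0$ and $t=(-1)^{J-1}$. Suppose that $z_{j-1}$ has been constructed, with $s_{j-1}=0$ and $|t-(-1)^{j-1}|\le1/4$. Choose a positive integer $N_j$ with

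$$|v_j(z_{j-1})+N_j\kappa_j-(-1)^j|\le|\kappa_j|.$$

Then $1\le N_j|\kappa_j|\le3$, and $s_j(z_{j-1})\in[3r_j,3j^{-2}]$ by (4.1). Choose $\omega_j$ by Step 3 and put $z_j=T_j^{N_j}(z_{j-1})$, so that $s_j(z_j)=0$.

We check that the points $T_j^i(z_{j-1})$, $0\le i\le N_j$, lie in $Z_j$. They satisfy $0\le s_j\le3j^{-2}$ and $|v_j|\le2$. The identity

$$(1+a_j^2)t=v_j+a_j(s_j+1/j)$$

gives $|t-v_j|\le Cj^{-3}$, so $|t|\le3$. While $s_j>r_j$, the step is $-\nu g$, which decreases $s_{j-1}$ from its initial value zero. Once $s_j\le r_j$, (4.1) gives $s_{j-1}<0$. All the points thus lie in $Z_j$.

The first coordinate of $z_j$ is within $Cj^{-3}$ of $(-1)^j$, so the induction continues. Its second coordinate is $O(1/j)$.

The first $k_0$ steps take place in $\{s_J>r_J\}$, where $G=0$, because each has length at most $C\varepsilon_J$. By Step 2, the constructed sequence is exactly the run of Algorithm 2.1 on (4.2). It is bounded and has the cluster points $(\pm1,0)$.

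**Step 5: smoothness and rates.** In (a) and (b), $\omega_j$ is a convex combination of the two scaled copies of $\chi$ from Step 3. For $m\ge2$,

$$\sup|\varphi_j^{(m)}|\le C_m\varepsilon_j\rho_j^{1-m}=C_m\varepsilon_j^{1-(2-2\delta)(m-1)}j^{4(m-1)}.$$

This is summable in $j$ for every $m$ in (a), and for $m\le p$ in (b). The smoothness assertions follow.

The index $k_j$ of the iterate $z_j$ satisfies $k_j\ge N_j\ge c/(\varepsilon_j|a_j|)$. By (4.1),

$$f(z_j)\ge\varphi_{j+1}(s_{j+1}(z_j))\ge\varepsilon_{j+1}\Big(\frac3{4j^2}-r_{j+1}\Big)\ge\frac{\varepsilon_j}{4j^2}.$$

In (a) and (b) this gives $k_jf(z_j)\ge cj$. In (c), $k_j^bf(z_j)$ is at least a positive multiple of $2^{j(b(1+2\delta)-1)}j^{-7b-2}$. Both bounds tend to infinity. □

Part (a) shows that Corollary 3.1 is sharp. Part (b) with $p=3$ shows that the constant $3/4$ in Theorem 3.3 cannot be increased. Part (c) shows that the exponent in Theorem 3.1(b) is optimal, and that under the hypotheses of [8] alone the iterates can fail to converge for every $\delta$.

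Two one-dimensional examples settle the remaining exponents. Both use the following fact: if a positive decreasing sequence satisfies $u_{k+1}\ge u_k(1-Cu_k^b)$ for large $k$, then $u_k\ge ck^{-1/b}$. This is clear if $u_k\not\to0$, and otherwise the increments of $u_k^{-b}$ are bounded.

**Example 4.1.** Let $f(x)=\lambda x^2/2$ with $0<\nu\lambda\le1-\eta$, and let $x_0>0$. Then $\alpha_k=1$, and eventually $\sigma_k=\sigma_{\min}$. The gradients are positive and decreasing, and for large $k$,

$$g_{k+1}=g_k\Big(1-\frac{\nu\lambda\mu_k^2}{(\lambda+\mu_k)^2}\Big)\ge g_k(1-Cg_k^{2\delta}).$$

Hence $g_k\ge ck^{-1/(2\delta)}$, and Theorem 3.4 is sharp for $\delta\ge1/2$. In particular, the method need not converge linearly even on a strongly convex quadratic.

**Example 4.2.** Let $f(x)=x^{2m}$ with $m\ge2$, and let $x_0>0$ be small. By (2.2),

$$x_k>x_{k+1}\ge x_k(1-2m\nu x_k^{2m-2})>0.$$

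Hence $g_k\ge ck^{-(2m-1)/(2m-2)}$ and $f_k\ge ck^{-m/(m-1)}$. Since $m$ is arbitrary, the exponent $1$ cannot be increased in (3.10), nor in Theorem 3.4 when $\delta\le1/2$.

## 5. Concluding remarks

For the method of Wang and Huang, convergence of bounded iterates is guaranteed on all $C^\infty$ convex functions exactly when $\delta<1$. Under Assumption 3.2 with $\delta<1-1/p$, boundedness is a consequence of the existence of a minimizer. The rates in Theorems 3.1, 3.2 and 3.4 have optimal exponents.

For finite smoothness the picture is incomplete. We have not decided whether the iterates must converge when

$$1-\frac1p\le\delta\le1-\frac1{2p-2},$$

except in the planar cases covered by Theorem 3.3. For Lipschitz Hessians this leaves open the single value $\delta=3/4$ when $n=2$, and the interval $2/3\le\delta\le3/4$ when $n\ge3$.

## Use of AI tools declaration

This article was written by an AI system. No numerical computation is used in its proofs.
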